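# A NONSMOOTH CROUZEIX–FERLAND CRITERION FOR UPPER SEMICONTINUOUS MAPPINGS AND LOCALLY LIPSCHITZ FUNCTIONS ON ASPLUND SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize quasimonotonicity and pseudomonotonicity of norm-w\* upper semicontinuous mappings with nonempty w\*-compact values on open convex subsets of Asplund spaces. The criteria consist of a pointwise positive semidefiniteness condition, a sign condition at the zeros of the convexified mapping, and a condition on jumps that is automatic for single-valued and for semisubmonotone mappings. They fail in every non-Asplund space. We deduce characterizations of locally Lipschitz quasiconvex and pseudoconvex functions.

2020 *Mathematics subject classification*: primary 26B25; secondary 47H05, 49J52, 49J53.

*Keywords and phrases*: quasiconvexity, quasimonotonicity, regular coderivative, second-order subdifferential, Asplund space.

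## 1. Introduction

Under suitable assumptions, monotonicity of a nonsmooth mapping can be read from the positive semidefiniteness of its coderivative [6, 7, 16]. For generalized monotonicity of a smooth mapping $F$ on $\mathbb R^n$, the corresponding condition is

$$\langle F(x),u\rangle=0\ \Longrightarrow\ \langle F'(x)u,u\rangle\ge 0. \tag{1.1}$$

This is not sufficient by itself, and some information on the sign of $\langle F(x+tu),u\rangle$ must be added. Crouzeix and Ferland [8] showed that such information is needed only at the zeros of $F$.

Nonsmooth criteria were given by Luc and Schaible [12] for locally Lipschitz mappings and by Jeyakumar, Luc and Schaible [10] for continuous ones. Nadi and Zafarani [14] treated semisubmonotone set-valued mappings on separable reflexive spaces. The criteria of [12, 14] require a sign condition in the degenerate tangential directions at all points, whether or not $F$ vanishes there. For $C^{1,1}$ functions on $\mathbb R^n$, Khanh and Phat [11] proved that the analogue of (1.1) for the regular second-order subdifferential is necessary for pseudoconvexity, but their sufficient conditions require strict positivity. Barron, Goebel and Jensen [3] studied quasiconvex functions on $\mathbb R^n$ by viscosity methods.

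We obtain a criterion of Crouzeix–Ferland type for norm-w\* upper semicontinuous mappings with nonempty w\*-compact values. It improves [14, Theorem 3.15] in three respects.

- For semisubmonotone mappings, and for single-valued ones, the sign condition is needed only at the zeros of the convexified mapping. Elsewhere a non-strict semidefiniteness condition suffices, without any Lipschitz assumption. In reflexive spaces this condition can be taken to be positive semidefiniteness of the regular coderivative of the conic hull.
- Semisubmonotonicity is no longer assumed. A first-order condition on jumps, which is necessary and cannot be omitted, becomes part of the characterization (Theorems 3.10 and 3.14).
- The space may be any Asplund space, and the criterion holds in no other Banach space (Theorem 3.18).

Section 2 fixes the notation and the tools. Section 3 contains the characterizations, their consequences for locally Lipschitz functions, and examples.

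## 2. Basic definitions

Our reference for variational analysis is [13]. Let $X$ be a real Banach space with dual $X^*$ and closed unit ball $B_X$, and let $C\subseteq X$ be nonempty, open and convex. Products carry the sum norm. The space $X$ is *Asplund* if each of its separable subspaces has a separable dual; all reflexive spaces have this property. A statement holds *for arbitrarily small $t>0$* if it holds along some sequence $t_k\downarrow0$.

**Definition 2.1.** The regular normal cone to $\Omega\subseteq X$ at $\bar x\in\Omega$ is

$$\widehat N(\bar x;\Omega):=\{z\in X^*:\langle z,x-\bar x\rangle\le o(\|x-\bar x\|)\text{ as }x\to\bar x,\ x\in\Omega\}.$$

For $\varphi:C\to\mathbb R$, $F:C\rightrightarrows X^*$, $y\in F(x)$ and $u\in X$, the regular subdifferential and the regular coderivative are

$$\widehat\partial\varphi(x):=\{z:(z,-1)\in\widehat N((x,\varphi(x));\operatorname{epi}\varphi)\},$$

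$$\widehat D^*F(x,y)(u):=\{z:(z,-u)\in\widehat N((x,y);\operatorname{gph}F)\}.$$

The regular second-order subdifferential is $\widehat\partial^2\varphi:=\widehat D^*\widehat\partial\varphi$.

Equivalently, $z\in\widehat\partial\varphi(x)$ means that $\varphi(x')\ge\varphi(x)+\langle z,x'-x\rangle-o(\|x'-x\|)$.

**Definition 2.2.** For a locally Lipschitz function $\varphi$, the Clarke derivative and the Clarke subdifferential are

$$\varphi^\circ(x;u):=\limsup_{x'\to x,\ t\downarrow0}\frac{\varphi(x'+tu)-\varphi(x')}{t},\qquad \partial_c\varphi(x):=\{y\in X^*:\langle y,\cdot\rangle\le\varphi^\circ(x;\cdot)\}.$$

We call $\varphi$ *d-regular* if $\varphi^\circ(x;u)=\liminf_{t\downarrow0}(\varphi(x+tu)-\varphi(x))/t$ for all $x$ and $u$.

The mapping $\partial_c\varphi$ is norm-w\* upper semicontinuous, with nonempty convex w\*-compact values whose support functions are $\varphi^\circ(x;\cdot)$. Locally Lipschitz approximately convex functions, and in particular lower-$C^1$ functions, are d-regular [15].

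**Lemma 2.3** [13, Theorem 2.33 and Lemma 2.37]. *Let $X$ be Asplund.*

(i) *Let $\bar x$ be a local minimizer of a Lipschitz function $\psi:X\to\mathbb R$ on a closed set $\Omega$, and let $\varepsilon>0$. There are $x_1\in X$ and $x_2\in\Omega$, both within $\varepsilon$ of $\bar x$, such that $0\in\widehat\partial\psi(x_1)+\widehat N(x_2;\Omega)+\varepsilon B_{X^*}$.*

(ii) *Let $p$ be lower semicontinuous near $x$ and let $(z,0)\in\widehat N((x,p(x));\operatorname{epi}p)$. There are $x_k\to x$, $\lambda_k\downarrow0$ and $z_k\in\widehat\partial p(x_k)$ with $p(x_k)\to p(x)$ and $\lambda_kz_k\to z$.*

## 3. Second-order characterizations on Asplund spaces

Throughout this section, $F:C\rightrightarrows X^*$ is norm-w\* upper semicontinuous with nonempty w\*-compact values, and $\varphi:C\to\mathbb R$ is locally Lipschitz.

**Definition 3.1.**

(i) $F$ is *quasimonotone* if $\langle y,x'-x\rangle>0$ implies $\langle y',x'-x\rangle\ge0$ for all $(x,y),(x',y')\in\operatorname{gph}F$. It is *pseudomonotone* if the same premise implies $\langle y',x'-x\rangle>0$.

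(ii) $F$ is *semisubmonotone* if, for each $x\in C$ and $\varepsilon>0$, we have $\langle y'-y,x'-x\rangle\ge-\varepsilon\|x'-x\|$ for all $x'$ near $x$, all $y\in F(x)$ and all $y'\in F(x')$.

(iii) $\varphi$ is *quasiconvex* if its sublevel sets are convex. It is *pseudoconvex* if $\varphi(x')<\varphi(x)$ implies $\varphi^\circ(x;x'-x)<0$.

Pseudoconvexity is thus understood with respect to $\partial_c\varphi$. It agrees with the notion in [14] when $\widehat\partial\varphi=\partial_c\varphi$, as is the case for approximately convex functions. We shall use the fact that $\varphi$ is quasiconvex if and only if $\partial_c\varphi$ is quasimonotone [1, Theorem 4.1].

**Definition 3.2.** The marginal functions of $F$ are

$$m_u(x):=\min_{y\in F(x)}\langle y,u\rangle,\qquad M_u(x):=\max_{y\in F(x)}\langle y,u\rangle=-m_{-u}(x).$$

On the set $\{m_w>0\}$ we define the *normalized marginal function*

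$$p_{u,w}(x):=\min_{y\in F(x)}\frac{\langle y,u\rangle}{\langle y,w\rangle}.$$

Let $\overline F(x)$ be the w\*-closed convex hull of $F(x)$. The *zero set* and the *conic hull* of $F$ are

$$Z:=\{x\in C:0\in\overline F(x)\},\qquad K(x):=\{\lambda y:\lambda>0,\ y\in\overline F(x)\}.$$

Each $m_u$ is lower semicontinuous and each $M_u$ is upper semicontinuous. Hence $F$ is locally bounded, by the uniform boundedness principle. The mapping $\overline F$ has w\*-compact values and the same marginal functions as $F$. By separation, $x\notin Z$ if and only if $m_w(x)>0$ for some $w$, so $C\setminus Z$ is open. For $s\in\mathbb R$,

$$p_{u,w}-s=p_{u-sw,w},\qquad \operatorname{sign}(p_{u,w}-s)=\operatorname{sign}m_{u-sw}. \tag{3.1}$$

In particular, $p_{u,w}$ is lower semicontinuous. Finally, $F$ is quasimonotone if and only if

$$M_u(x)>0,\quad t>0,\quad x+tu\in C\ \Longrightarrow\ m_u(x+tu)\ge0, \tag{3.2}$$

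and pseudomonotone if and only if (3.2) holds with a strict conclusion.

We now recall the result to be improved. Following [14], let $\widehat D_+F(x,u)$ and $\widehat D_-F(x,u)$ denote the supremum and infimum of the limiting values of $\langle z,u\rangle$, where $z\in\widehat D^*F(x',y')(u)$ and $(x',y')$ approaches a point of the graph over $x$.

**Theorem 3.3** [14, Theorem 3.15]. *Let $X$ be separable and reflexive, let $C=X$, and let $F$ be semisubmonotone. Then $F$ is quasimonotone if and only if, whenever $m_u(x)=0$:*

(i) *$\widehat D_+F(x,u)\ge0$;*

(ii) *if $\widehat D_-F(x,u)\le0\le\widehat D_+F(x,u)$ and $M_u(x-su)>0$ for some $s>0$, then $m_u(x+tu)\ge0$ for all small $t\ge0$.*

Condition (ii) here cannot simply be restricted to $Z$, as Example 3.13(i) shows. We therefore replace (i) by a pointwise condition.

**Definition 3.4.** The following implications are required for all $u,w\in X$. The *semidefiniteness conditions* concern only points outside $Z$.

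- (sdp): $m_w(x)>0$, $m_u(x)=0$, $z\in\widehat\partial p_{u,w}(x)\Longrightarrow\langle z,u\rangle\ge0$.
- (sdp$_F$): $x\in C\setminus Z$, $y\in F(x)$, $\langle y,u\rangle=0$, $z\in\widehat D^*F(x,y)(u)\Longrightarrow\langle z,u\rangle\ge0$.
- (sdp$_K$): $x\in C\setminus Z$, $y\in K(x)$, $z\in\widehat D^*K(x,y)(u)\Longrightarrow\langle z,u\rangle\ge0$.

The *sign conditions* concern only points of $Z$.

- (cq): $x\in Z$, $M_u(x)=0$, $M_u(x-su)>0$ for some $s>0$ with $x-su\in C$ $\Longrightarrow M_u(x+tu)\ge0$ for arbitrarily small $t>0$.
- (cp): $x\in Z$, $M_u(x)=0\Longrightarrow M_u(x+tu)\ge0$ for arbitrarily small $t>0$.

The *jump conditions* take the place of semisubmonotonicity.

- (j): $x\in C\setminus Z$, $M_u(x)>0\Longrightarrow m_u(x+tu)\ge0$ for arbitrarily small $t>0$.
- (jq): (j) holds, and (3.2) holds for $x\in Z$.
- (jp): $x\in C$, $M_u(x)>0\Longrightarrow m_u(x+tu)>0$ for arbitrarily small $t>0$.

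Both (jq) and (jp) imply (j).

**Lemma 3.5.** *Condition (jp) holds if $F$ is single-valued, if $F$ is semisubmonotone, or if $F=\partial_c\varphi$ with $\varphi$ d-regular.*

**Proof.** Let $M_u(x)>0$. In the first case, $m_u=M_u$ is continuous. In the second, for each $\varepsilon>0$ we have $m_u(x+tu)\ge M_u(x)-\varepsilon\|u\|$ for all small $t>0$.

In the third case, the locally Lipschitz function $g(t):=\varphi(x+tu)$ satisfies $g(t)>g(0)$ for small $t>0$. Hence $g'(t)$ exists and is positive for arbitrarily small $t>0$. At such $t$, d-regularity gives $m_u(x+tu)=-\varphi^\circ(x+tu;-u)=g'(t)>0$. □

**Lemma 3.6.**

(i) *Each of (sdp$_F$) and (sdp$_K$) implies (sdp).*

(ii) *If $F$ is single-valued, then (sdp) is equivalent to*

$$F(x)\ne0,\quad\langle F(x),u\rangle=0,\quad z\in\widehat\partial\langle F(\cdot),u\rangle(x)\ \Longrightarrow\ \langle z,u\rangle\ge0. \tag{3.3}$$

*If $F$ is also locally Lipschitz, then (sdp) is equivalent to (sdp$_F$).*

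**Proof.** (i) Let $x,u,w,z$ be as in (sdp), and choose $y\in F(x)$ with $\langle y,u\rangle=0$. The inequality $\langle y',u\rangle\ge p_{u,w}(x')\langle y',w\rangle$ extends from $y'\in F(x')$ to $y'\in K(x')$. Thus, as $(x',y')\to(x,y)$ in $\operatorname{gph}K$,

$$\langle y'-y,u\rangle\ge\langle y',w\rangle\big(\langle z,x'-x\rangle-o(\|x'-x\|)\big)=\langle y,w\rangle\langle z,x'-x\rangle-o(\|x'-x\|).$$

So $\langle y,w\rangle z\in\widehat D^*K(x,y)(u)\subseteq\widehat D^*F(x,y)(u)$. Since $\langle y,w\rangle>0$, either condition yields $\langle z,u\rangle\ge0$.

(ii) Here $p_{u,w}=m_u/m_w$, and $m_w$ is continuous. Hence $\widehat\partial m_u(x)=m_w(x)\widehat\partial p_{u,w}(x)$ when $m_u(x)=0<m_w(x)$, which proves the first assertion. For locally Lipschitz $F$, Definition 2.1 gives $\widehat D^*F(x,F(x))(u)=\widehat\partial m_u(x)$. □

The next lemma establishes necessity. Its second assertion is a quasimonotone counterpart of the theorem of Poliquin and Rockafellar on maximal monotone mappings [16]. The existence argument in Step 1 is of a kind familiar from quasimonotone variational inequalities; see [2].

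**Lemma 3.7.** *If $F$ is quasimonotone, then (sdp) holds. If, in addition, $X$ is reflexive or $F=\partial_c\varphi$, then (sdp$_K$) holds.*

**Proof.** Let $m_w(x)>0$ and $m_u(x)=0$. We claim that

$$m_u(x-tu)\le0\quad\text{whenever }t>0\text{ and }x-tu\in C. \tag{3.4}$$

Suppose that $m_u(x-tu)>0$, and put $a_\varepsilon:=x-tu+\varepsilon w$. By lower semicontinuity, for small $\varepsilon>0$,

$$m_{x-a_\varepsilon}(a_\varepsilon)\ge t\,m_u(a_\varepsilon)+\varepsilon\, m_{-w}(a_\varepsilon)>0.$$

Quasimonotonicity gives $\langle y,tu-\varepsilon w\rangle\ge0$ for all $y\in F(x)$. Then $t\,m_u(x)\ge\varepsilon m_w(x)>0$, a contradiction.

By (3.1) and (3.4), $p_{u,w}(x-tu)\le0=p_{u,w}(x)$ for small $t>0$. This gives (sdp).

For the second assertion, let $\bar x\in C\setminus Z$, $\bar y\in K(\bar x)$ and $z\in\widehat D^*K(\bar x,\bar y)(u)$. We may take $\bar x=0$. Since $(0,\lambda\bar y)\in\operatorname{gph}K$ for all $\lambda>0$, we have $\langle\bar y,u\rangle=0$. Choose $w$ with $m_w(0)>0$, scaled so that $\langle\bar y,w\rangle=1$. Choose an open ball $U\subseteq C$ about $0$ and $\alpha,\beta>0$ such that $\langle y,w\rangle\ge\alpha$ and $\|y\|\le\beta$ for all $y\in\overline F(U)$.

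*Step 1.* We show that, for each nonempty closed convex $D\subseteq U$ and each $\eta>0$, there are $x\in D$ and $y\in K(x)$ such that

$$\langle y,w\rangle=1,\qquad\|y\|\le\beta/\alpha,\qquad\langle y,x'-x\rangle\ge-\eta\quad\forall x'\in D. \tag{3.5}$$

It suffices to find $x\in D$ with $M_{x'-x}(x)\ge-\alpha\eta$ for all $x'\in D$. Indeed, the minimax theorem then gives a single $y_0\in\overline F(x)$ with $\langle y_0,x'-x\rangle\ge-\alpha\eta$ for all $x'\in D$, and we take $y=y_0/\langle y_0,w\rangle$.

If $F=\partial_c\varphi$, then $\varphi$ is Lipschitz, hence bounded, on $U$. Put $\kappa:=\alpha\eta/\operatorname{diam}U$. Ekeland's principle gives $x\in D$ minimizing $\varphi+\kappa\|\cdot-x\|$ on $D$. Hence $\varphi^\circ(x;x'-x)\ge-\alpha\eta$ for $x'\in D$.

If $X$ is reflexive, consider the weakly compact convex sets

$$G(x'):=\{x\in D:\langle y',x'-x\rangle\ge0\ \ \forall y'\in F(x')\},\qquad x'\in D.$$

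Suppose that a convex combination $x=\sum\lambda_ix_i$ of points of $D$ lies in none of the sets $G(x_i)$. Then $\langle y_i,x-x_i\rangle>0$ for some $y_i\in F(x_i)$. These inequalities persist when $x$ is replaced by $x-\varepsilon w\in U$, for small $\varepsilon>0$. Any $y\in F(x-\varepsilon w)$ therefore satisfies $\langle y,x-\varepsilon w-x_i\rangle\ge0$ for all $i$. Averaging gives $\langle y,w\rangle\le0$, which is false.

By Fan's KKM lemma [9], the sets $G(x')$ have a common point $x$. For $x'\in D$ and $0<\tau\le1$, it follows that $M_{x'-x}(x+\tau(x'-x))\ge0$. Upper semicontinuity gives $M_{x'-x}(x)\ge0$, as required.

*Step 2.* Let $H:=\ker\bar y$, so that $u\in H$ and $X=H\oplus\mathbb Rw$. Fix $r>0$ so small that the closed convex sets

$$D_t:=\{-tu+k+(s+t^3)w:\ k\in H,\ \lambda\|k\|^2\le s\le r\}$$

lie in $U$ for all $\lambda\ge1$ and all small $t>0$. Fix $\lambda\ge\max\{1,\beta^2/(4\alpha^2r)\}$. Apply Step 1 to $D_t$ with $\eta=t^3$, obtaining $x=-tu+k+(s+t^3)w$ and $y$. Let $\rho$ be the norm of $y|_H$. Since $\rho^2\le4\lambda r$, (3.5) gives

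$$\langle y,k\rangle+s\le t^3+\inf_{k'\in H,\ \lambda\|k'\|^2\le r}\big(\langle y,k'\rangle+\lambda\|k'\|^2\big)=t^3-\frac{\rho^2}{4\lambda}. \tag{3.6}$$

As $\langle\bar y,x\rangle=s+t^3>0$, (3.2) gives $\langle y,x\rangle\ge0$. Together with (3.6), this yields

$$t\langle y,u\rangle\le2t^3-\frac{\rho^2}{4\lambda}. \tag{3.7}$$

Since $|\langle y,u\rangle|\le\rho\|u\|$, it follows that $\rho=O(t)$ as $t\downarrow0$. From (3.6) and $s\ge\lambda\|k\|^2$ we obtain

$$\|k\|\le\frac{\rho}{2\lambda}+t^{3/2},\qquad 0\le s\le t^3+\rho\|k\|=O(t^2).$$

Moreover, $y-\bar y$ vanishes at $w$ and equals $y$ on $H$. Thus $\|x\|+\|y-\bar y\|=O(t)$, and the definition of the coderivative gives $\langle z,x\rangle-\langle y,u\rangle\le o(t)$. Using (3.7),

$$-t\langle z,u\rangle\le\frac{\|z\|\rho}{2\lambda}-\frac{\rho^2}{4\lambda t}+o(t)\le\frac{t\|z\|^2}{4\lambda}+o(t).$$

Divide by $t$, let $t\downarrow0$, and then let $\lambda\to\infty$. We obtain $\langle z,u\rangle\ge0$. □

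Sufficiency rests on one observation. By (3.1), applying (sdp) to all the directions $u-sw$ shows that the single function $p_{u,w}$ satisfies a differential inequality of Burgers type. We integrate this inequality by applying the flow-invariance idea of Bony [4] and Brezis [5] to the epigraph.

**Lemma 3.8.** *Let $X$ be Asplund, $U\subseteq X$ open and convex, $p:U\to\mathbb R$ lower semicontinuous, and $u,w\in X$. Suppose that, for every $x\in U$:*

(a) *$\langle z,u-p(x)w\rangle\ge0$ for all $z\in\widehat\partial p(x)$;*

(b) *if $s>p(x)$, then $p(x-t(u-sw))\le s$ for arbitrarily small $t>0$.*

*If $T>0$, $a\in U$, $a+Tu\in U$ and $p(a)>0$, then $p(a+Tu)>0$.*

**Proof.** We first show that

$$(z,\mu)\in\widehat N((x,s);\operatorname{epi}p)\ \Longrightarrow\ \langle z,u-sw\rangle\ge0. \tag{3.8}$$

If $s>p(x)$, test the normal on the points $(x-t(u-sw),s)$ supplied by (b). If $s=p(x)$, then $\mu\le0$. When $\mu<0$, apply (a) to $z/|\mu|$. When $\mu=0$, apply (a) to the subgradients in Lemma 2.3(ii), multiply by $\lambda_k$ and pass to the limit.

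Choose $r>0$ with $D:=[a,a+Tu]+rB_X\subseteq U$, and set

$$\Omega:=\operatorname{epi}p\cap(D\times\mathbb R),\qquad\gamma(t):=(a+tu,0),\qquad d(t):=\operatorname{dist}(\gamma(t),\Omega).$$

The set $\Omega$ is closed, $d$ is Lipschitz, and $d(0)>0$. We claim that

$$d'(\tau)\ge-\|w\|\,d(\tau) \tag{3.9}$$

at each $\tau\in\,]0,T[$ where $d$ is differentiable and $d(\tau)<r$.

Take $\varepsilon\in\,]0,1[$ with $d(\tau)+2\varepsilon<r$. By differentiability, there is $\delta\in\,]0,\varepsilon[$ such that

$$\Phi(\xi,t):=\|\gamma(t)-\xi\|-d'(\tau)(t-\tau)+\varepsilon|t-\tau|\ge d(\tau)$$

on $\Omega\times[\tau-\delta,\tau+\delta]$. Pick $\xi_0\in\Omega$ with $\Phi(\xi_0,\tau)<d(\tau)+\varepsilon\delta/2$. Ekeland's principle gives $(\xi_1,t_1)$, within $\delta/2$ of $(\xi_0,\tau)$, which minimizes

$$\Psi(\xi,t):=\Phi(\xi,t)+\varepsilon\|\xi-\xi_1\|+\varepsilon|t-t_1|$$

on that set. In particular, it is a local minimizer of $\Psi$ on $\Omega\times\mathbb R$.

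The function $\Psi$ is convex and Lipschitz. Each of its subgradients has the form

$$\big(-\zeta+e,\ \langle\zeta,(u,0)\rangle-d'(\tau)+e'\big),\qquad\|\zeta\|\le1,\quad\|e\|\le\varepsilon,\quad|e'|\le2\varepsilon.$$

Lemma 2.3(i) therefore provides such a $\zeta$, a point $(x,s)\in\Omega$ within $\varepsilon$ of $\xi_1$, and $(z,\mu)\in\widehat N((x,s);\Omega)$ with

$$\|(z,\mu)-\zeta\|\le2\varepsilon,\qquad|\langle\zeta,(u,0)\rangle-d'(\tau)|\le3\varepsilon.$$

We have $\|(x,s)-\gamma(\tau)\|\le d(\tau)+2\varepsilon<r$. Hence $x$ is interior to $D$, so (3.8) applies, and $|s|\le d(\tau)+2\varepsilon$. Consequently,

$$d'(\tau)+(2\|u\|+3)\varepsilon\ge\langle z,u\rangle\ge s\langle z,w\rangle\ge-(d(\tau)+2\varepsilon)(1+2\varepsilon)\|w\|.$$

Letting $\varepsilon\downarrow0$ proves (3.9).

If $p(a+Tu)\le0$, then $d$ has a first zero $t_*\in\,]0,T]$. On some interval $]t_*-\sigma,t_*[$ we have $0<d<r$. By (3.9), $e^{\|w\|t}d(t)$ is nondecreasing there, which is incompatible with $d(t_*)=0$. □

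Below, the *last* point of a segment $[a,b]$ with a given property is the one nearest to $b$.

**Lemma 3.9.** *Let $X$ be Asplund, and assume (sdp) and (j). Let $a,b\in C$, $u=b-a$ and $M_u(a)\ge0>M_u(b)$. Then the last point $x$ of $[a,b]$ with $M_u(x)\ge0$ belongs to $Z$.*

**Proof.** The point $x$ exists by upper semicontinuity, and $M_u(x+tu)<0$ for all small $t>0$. Suppose that $x\notin Z$. Choose $w$, $\alpha>0$ and an open ball $U\subseteq C$ about $x$ on which $m_w\ge\alpha$. We verify the hypotheses of Lemma 3.8 for $p:=p_{-u,w}$, with $-u$ in place of $u$.

Let $x'\in U$, $s\ge p(x')$ and $v:=-u-sw$. If $s=p(x')$, then (3.1) gives $m_v(x')=0$ and $\widehat\partial p(x')=\widehat\partial p_{v,w}(x')$. So (a) follows from (sdp).

If $s>p(x')$, then $M_{-v}(x')=-m_v(x')>0$. By (j), $m_{-v}(x'-tv)\ge0$ for arbitrarily small $t>0$. For these $t$ we have $m_v(x'-tv)\le0$, that is, $p(x'-tv)\le s$. This is (b).

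For small $t>0$ we have $p(x+tu)>0$. Lemma 3.8 gives $p(x)>0$, that is, $M_u(x)<0$, a contradiction. □

We can now prove the main result.

**Theorem 3.10.** *Let $X$ be Asplund, let $C\subseteq X$ be open and convex, and let $F:C\rightrightarrows X^*$ be norm-w\* upper semicontinuous with nonempty w\*-compact values.*

(i) *$F$ is quasimonotone if and only if (sdp), (cq) and (jq) hold.*

(ii) *Suppose that (jp) holds, as it does when $F$ is single-valued or semisubmonotone. Then $F$ is quasimonotone if and only if (sdp) and (cq) hold.*

(iii) *In (ii), condition (cq) can be omitted if $Z=\emptyset$, or if $X=\mathbb R^n$ and $Z$ has zero $(n-1)$-dimensional Hausdorff measure.*

*For sufficiency, (sdp) may be replaced by (sdp$_F$) or (sdp$_K$). If $X$ is reflexive or $F=\partial_c\varphi$, it may be replaced by (sdp$_K$) in both directions.*

**Proof.** If $F$ is quasimonotone, then (cq) and (jq) follow from (3.2), and (sdp) follows from Lemma 3.7.

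Conversely, assume (sdp) and one of (jq), (jp). Suppose that $F$ is not quasimonotone. Then there are $a,b\in C$ with $M_u(a)>0>m_u(b)$, where $u=b-a$. We first move $b$, and redefine $u=b-a$, so that

$$M_u(a)>0>M_u(b). \tag{3.10}$$

*Case 1: (jp) holds.* Since $M_{-u}(b)>0$, there is $t\in\,]0,1[$ with $m_{-u}(b-tu)>0$. Replace $b$ by $b-tu$.

*Case 2: (jq) holds.* We have $M_{-u}(b)>0>m_{-u}(b-u)$, so (jq) forces $b\notin Z$. Choose $w$ and $\alpha$ with $m_w(b)>\alpha>0$. Choose $\varepsilon>0$ such that $v:=-u-\varepsilon w$ satisfies $M_v(b)>0$. By (j), there are $t_k\downarrow0$ such that $m_v(b_k)\ge0$, where $b_k:=b+t_kv$. For large $k$,

$$\langle y,u\rangle\le-\varepsilon\langle y,w\rangle\le-\varepsilon\alpha\qquad\forall y\in F(b_k).$$

Since $u_k:=b_k-a\to u$ and $F$ is locally bounded, $M_{u_k}(a)>0>M_{u_k}(b_k)$ for large $k$. Replace $b$ by such a $b_k$.

With (3.10) established, let $x$ be the last point of $[a,b]$ with $M_u(x)\ge0$. By Lemma 3.9, $x\in Z$. Since $M_u(x+tu)<0$ for all small $t>0$, either jump condition excludes $M_u(x)>0$. Thus $M_u(x)=0$, and $a=x-su$ for some $s>0$. So (cq) fails at $x$. This proves (i) and (ii).

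For (iii), only the case $X=\mathbb R^n$ needs proof. Starting from (3.10), use (jp) to move $a$ slightly towards $b$, so that $m_u(a)>0>M_u(b)$. By semicontinuity, $m_u(a+h)>0>M_u(b+h)$ for all small $h$. Lemma 3.9 shows that each segment $[a+h,b+h]$ meets $Z$. The orthogonal projection of $Z$ onto $u^\perp$ therefore contains a nonempty relatively open set. Hence $Z$ has positive $(n-1)$-dimensional measure.

The final assertions follow from Lemmas 3.6(i) and 3.7. □

We turn to functions. For $F=\partial_c\varphi$, we have $M_u(x)=\varphi^\circ(x;u)$, and $Z$ is the set of Clarke critical points.

**Lemma 3.11.** *Let $F=\partial_c\varphi$.*

(i) *Suppose that $\varphi$ is quasiconvex on an open convex set $U\subseteq C$. If $x\in U\setminus Z$, $x'\in U$ and $\varphi(x')<\varphi(x)$, then $\varphi^\circ(x;x'-x)<0$.*

(ii) *Let $X$ be Asplund, and assume (sdp) and (j). If the last maximizer $x$ of $\varphi$ on a nondegenerate segment $[a,b]\subseteq C$ is not an endpoint, then $x\in Z$.*

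**Proof.** (i) Choose $w$ with $m_w(x)>0$, and $\varepsilon>0$ with $x'+\varepsilon w\in U$ and $\varphi(x'+\varepsilon w)<\varphi(x)$. Put $v:=x'+\varepsilon w-x$. Continuity and quasiconvexity give $\varphi(x+h+tv)\le\varphi(x+h)$ for small $h$ and $0\le t\le1$. Thus $M_v(x)\le0$, and so $M_{x'-x}(x)\le-\varepsilon m_w(x)<0$.

(ii) With $u=b-a$, maximality gives

$$\varphi^\circ(x;u)\ge\limsup_{t\downarrow0}\frac{\varphi(x)-\varphi(x-tu)}t\ge0. \tag{3.11}$$

Suppose that $x\notin Z$. On an open ball $U\subseteq C\setminus Z$ about $x$, Theorem 3.10(i) shows that $\partial_c\varphi$ is quasimonotone. So $\varphi$ is quasiconvex on $U$. Since $\varphi(x+tu)<\varphi(x)$ for small $t>0$, part (i) contradicts (3.11). □

The d-regular case of the next corollary covers all three classes of functions in [14, Corollary 3.16]. Local maxima appear as the obstruction to quasiconvexity already in the viscosity results of [3].

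**Corollary 3.12.** *Let $X$ be Asplund, let $\varphi:C\to\mathbb R$ be locally Lipschitz, and put $F=\partial_c\varphi$. Then $\varphi$ is quasiconvex if and only if (sdp$_K$), (j) and the following condition hold:*

(cq$_\varphi$) *if $x\in Z$, $x-u\in C$ and $\varphi(x-u)<\varphi(x)$, then $\varphi(x+tu)\ge\varphi(x)$ for arbitrarily small $t>0$.*

*One may use (sdp) in place of (sdp$_K$). If $\varphi$ is d-regular, then (j) can be omitted, and (cq$_\varphi$) need only be checked at local maximizers of $\varphi$.*

**Proof.** If $\varphi$ is quasiconvex, then (cq$_\varphi$) is immediate and $\partial_c\varphi$ is quasimonotone. The other conditions follow from (3.2) and Lemma 3.7.

Conversely, by Lemma 3.6(i) we may assume (sdp) and (j). Suppose that $\varphi(c)>\max\{\varphi(a),\varphi(b)\}$ for some $c\in[a,b]\subseteq C$. By Lemma 3.11(ii), the last maximizer $x_0$ on $[a,b]$ lies in $Z$. Then (cq$_\varphi$) fails at $x_0$, with $u=x_0-a$.

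Now let $\varphi$ be d-regular. Lemma 3.5 supplies (j), so it remains to show that $x_0$ is a local maximizer. For $h$ in a small open ball $V$ about $0$, put

$$\psi(h):=\max\{\varphi(x):x\in[a+h,b+h]\}.$$

If $V$ is small enough, then $\psi$ is Lipschitz on $V$, and the last maximizer $x_h$ is never an endpoint. Hence $x_h\in Z$. For $v\in X$, we have $\psi(h+tv)\ge\varphi(x_h+tv)$. By d-regularity,

$$\liminf_{t\downarrow0}\frac{\psi(h+tv)-\psi(h)}t\ge\varphi^\circ(x_h;v)\ge0.$$

Applying this to $v$ and $-v$ shows that the derivative of $\psi$ along any segment vanishes wherever it exists. So $\psi$ is constant, and $\varphi(x_0+h)\le\psi(h)=\varphi(x_0)$ for $h\in V$. □

**Example 3.13.** The following mappings on $\mathbb R^2$, with standard basis $e_1,e_2$, explain the form of Theorem 3.10.

(i) *Condition (i) of Theorem 3.3 cannot replace (sdp).* Let $A\subseteq[0,1]$ be compact and nowhere dense, with Lebesgue measure $1/2$. Set

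$$F(x):=\Big(-\int_0^{x_1}1_A(t)\,dt,\ 1\Big).$$

This is a Lipschitz gradient mapping with $Z=\emptyset$. It is locally constant on a dense open set, so $\widehat D_+F(x,u)\ge0$ for all $x,u$. However, $u=(1,1/4)$ gives $\langle F(0),u\rangle=1/4$ and $\langle F(u),u\rangle=-1/4$.

(ii) *A jump condition is needed.* The constant mapping $F(x)=[e_1,e_2]$ has $Z=\emptyset$, and all its coderivative values lie in $\{0\}$. It is not quasimonotone, since $M_u=1$ and $m_u=-1$ for $u=e_1-e_2$.

(iii) *Condition (sdp$_F$) is not necessary in general.* The mapping $F(x)=(1+\|x\|^{1/2})e_2$ is continuous and pseudomonotone, but $\widehat D^*F(0,e_2)(e_1)=\mathbb R^2$. This is the reason for passing to $K$ or $p_{u,w}$.

(iv) *The dimension in Theorem 3.10(iii) is sharp.* The mapping $F(x)=-x_1e_1$ satisfies (3.3) and vanishes exactly on a line. It is not quasimonotone.

Pseudomonotonicity is handled by the same lemmas.

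**Theorem 3.14.** *Under the assumptions on $X$, $C$ and $F$ in Theorem 3.10, $F$ is pseudomonotone if and only if (sdp), (cp) and (jp) hold. The replacements for (sdp) allowed there are also allowed here.*

**Proof.** Let $F$ be pseudomonotone. Lemma 3.7 gives (sdp), and the strict form of (3.2) gives (jp). If $M_u(x+tu)<0$ for some $t>0$, then $M_{-u}(x+tu)>0$. Hence $m_{-u}(x)>0$, that is, $M_u(x)<0$. This proves (cp).

Conversely, assume the three conditions and suppose that $F$ is not pseudomonotone. There are $a,b\in C$ with $M_u(a)\ge0>m_u(b)$, where $u=b-a$. As in Case 1 above, (jp) allows us to assume that $M_u(b)<0$. By Lemma 3.9, the last point $x$ of $[a,b]$ with $M_u(x)\ge0$ lies in $Z$. Condition (jp) forces $M_u(x)=0$, and then (cp) fails at $x$. The last assertion follows from Lemmas 3.6(i) and 3.7. □

**Corollary 3.15.** *Let $X$ be Asplund, let $\varphi:C\to\mathbb R$ be locally Lipschitz, and put $F=\partial_c\varphi$. Then $\varphi$ is pseudoconvex if and only if (sdp$_K$) and (j) hold and every Clarke critical point is a local minimizer. One may use (sdp) in place of (sdp$_K$), and (j) can be omitted if $\varphi$ is d-regular.*

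**Proof.** Let $\varphi$ be pseudoconvex. Its critical points are then global minimizers. If $\varphi$ were not quasiconvex, some segment $[a,b]$ would have an interior maximizer $x$ with $\varphi(x)>\varphi(b)$. Then (3.11) would contradict pseudoconvexity. So Corollary 3.12 gives the remaining conditions.

Conversely, the assumptions imply (cq$_\varphi$), so $\varphi$ is quasiconvex. By Lemma 3.11(i), it remains to show that every $a\in Z$ is a global minimizer. Suppose that $\varphi(b)<\varphi(a)$. The last maximizer $x$ on $[a,b]$ differs from $b$ and is not a local minimizer. Hence $x\notin Z$, and in particular $x\ne a$. This contradicts Lemma 3.11(ii). The d-regular case follows from Lemma 3.5. □

By Lemma 3.6(ii), a $C^{1,1}$ function on an open convex subset of an Asplund space is therefore pseudoconvex if and only if its critical points are local minimizers and

$$\nabla\varphi(x)\ne0,\quad\langle\nabla\varphi(x),u\rangle=0,\quad z\in\widehat\partial^2\varphi(x,\nabla\varphi(x))(u)\ \Longrightarrow\ \langle z,u\rangle\ge0.$$

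This turns the necessary condition of [11, Theorem 3.3] into a characterization.

**Example 3.16.** The premise $M_u(x)=0$ in (cp) cannot be replaced by $m_u(x)=0$. Let $\varphi(t)=-t$ for $t\le0$ and $\varphi(t)=-t^2/2$ for $t\ge0$. Near $0$ this function equals $\max\{-t,-t^2/2\}$. So it is lower-$C^1$, and $F=\partial_c\varphi$ is semisubmonotone, with $F(0)=\widehat\partial\varphi(0)=[-1,0]$.

For $u\ne0$, the equality $m_u(x)=0$ holds only when $x=0$ and $u<0$. Since all values of $F$ are nonpositive, we then have $0\in\widehat D^*F(0,0)(u)$ and $m_u(tu)\ge0$ for all $t\ge0$. Thus conditions (i) and (ii) of [14, Theorem 3.19 and Corollary 3.20] hold.

However, $0\in F(0)$ and $F(1)=\{-1\}$, so $F$ is not pseudomonotone. Also, $0$ is a critical point but not a minimizer, so $\varphi$ is not pseudoconvex. The sufficiency parts of those two statements therefore need a correction, which Theorem 3.14 and Corollary 3.15 provide.

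For single-valued mappings without zeros, only the semidefiniteness condition remains.

**Corollary 3.17.** *Let $X$ be Asplund and let $F:C\to X^*\setminus\{0\}$ be norm-w\* continuous. Then quasimonotonicity, pseudomonotonicity and (3.3) are equivalent. If $F$ is locally Lipschitz, they are also equivalent to (sdp$_F$).*

**Proof.** Here $Z=\emptyset$. Combine Theorems 3.10 and 3.14 with Lemmas 3.5 and 3.6(ii). □

Finally, we show that the class of spaces cannot be enlarged. We use the following consequence of Stegall's theorem [17, Theorem 1]. Let $Y$ be a separable Banach space with nonseparable dual, and let $\varepsilon>0$. Then the unit sphere of $Y^*$ contains a w\*-homeomorphic copy $\Delta$ of the Cantor set such that, for every dyadic piece $A$ of $\Delta$, there is $h_A\in Y$ with

$$\|h_A\|<1+\varepsilon,\qquad|\langle\xi,h_A\rangle-1_A(\xi)|<\varepsilon\quad\forall\xi\in\Delta. \tag{3.12}$$

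**Theorem 3.18.** *A Banach space $X$ is Asplund if and only if every Lipschitz mapping $F:X\to X^*\setminus\{0\}$ satisfying (sdp$_F$) is quasimonotone.*

**Proof.** One implication is contained in Corollary 3.17. Suppose that $X$ is not Asplund, and choose a separable closed subspace $Y$ with nonseparable dual. Take $\Delta$ as above with $\varepsilon=1/7$, and let $\Delta_0,\Delta_1$ be its two halves.

The restriction map $R:B_{X^*}\to B_{Y^*}$ is w\*-continuous and onto. For $j=0,1$, Zorn's lemma gives a minimal w\*-compact set $L_j\subseteq B_{X^*}$ with $R(L_j)=\Delta_j$. Put

$$\sigma_j(x):=\max_{y\in L_j}\langle y,x\rangle.$$

We claim that $g_j:=\sigma_{1-j}-\sigma_j$ has no regular subgradient at any point.

Fix $x\in X$ and $r>0$. The set $W:=\{y\in L_j:\langle y,x\rangle>\sigma_j(x)-\varepsilon r\}$ is nonempty and relatively open. By minimality, $\Delta_j\setminus R(L_j\setminus W)$ is a nonempty open subset of $\Delta_j$, and it is contained in $R(W)$. Since $\Delta_j$ has no isolated points, there are $y,y'\in W$ with $Ry\ne Ry'$. Choose a dyadic piece $A\subseteq\Delta_j$ containing $Ry$ but not $Ry'$, and put $h:=h_A$. By (3.12),

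$$\sigma_j(x+rh)\ge\langle y,x+rh\rangle\ge\sigma_j(x)+(1-2\varepsilon)r,$$

$$\sigma_j(x-rh)\ge\langle y',x-rh\rangle\ge\sigma_j(x)-2\varepsilon r,$$

whereas $\sigma_{1-j}(x\pm rh)\le\sigma_{1-j}(x)+\varepsilon r$. Therefore

$$g_j(x+rh)+g_j(x-rh)-2g_j(x)\le-(1-6\varepsilon)r=-r/7.$$

Since $\|h\|<2$, a regular subgradient at $x$ would make the left side at least $-o(r)$ as $r\downarrow0$. This proves the claim.

Thus $g:=g_0=-g_1$ is Lipschitz, and both $\widehat\partial g$ and $\widehat\partial(-g)$ are everywhere empty. In particular, $g$ is not constant. After subtracting a constant, we may assume that $g(a)>0>g(b)$ for some $a,b$. Choose $y_1\ne0$ and $y_2$ in $X^*$ with $\langle y_1,b-a\rangle=0$ and $\langle y_2,b-a\rangle=1$, and define

$$F(x):=y_1+g(x)y_2.$$

This mapping is Lipschitz and never vanishes. For all $x,u\in X$,

$$\widehat D^*F(x,F(x))(u)=\widehat\partial\big(\langle y_2,u\rangle g\big)(x)\subseteq\{0\},$$

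so (sdp$_F$) holds. Yet $\langle F(a),b-a\rangle>0>\langle F(b),b-a\rangle$, so $F$ is not quasimonotone. □

**Remark 3.19.** The obstruction lies in the use of regular subgradients. Parts (i)–(iii) of Theorem 3.10 and the equivalence in Theorem 3.14 hold in every Banach space if (sdp) is replaced by the directional condition

$$x\in C\setminus Z,\quad m_u(x)=0\ \Longrightarrow\ \liminf_{t\downarrow0}\frac{m_u(x-tu)}t\le0.$$

Necessity follows from (3.4). For sufficiency, only Lemma 3.9 needs attention. In its proof, apply Lemma 3.8 to the restriction of $p$ to the finite-dimensional set $U\cap(x+\operatorname{span}\{u,w\})$. Hypothesis (b) is verified as before. Hypothesis (a) follows from the directional condition, because $p_{v,w}\le\max\{m_v,0\}/\alpha$ on $U$.
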